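# The optimal convergence rate of gradient consensus methods on static networks, and when quadratic costs are the worst case

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study synchronous distributed methods that linearly combine local gradients and products with a fixed symmetric consensus matrix. For $M$ consensus steps per gradient evaluation, we determine the best linear rate that such a method can guarantee uniformly in the number of agents and in the dimension. We do so for quadratic costs and for general smooth strongly convex costs. For $M=1$, curvature ratio $\kappa$ and network condition number $\chi$, the rate for quadratic costs is $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. The rate for general costs is the same if and only if $\sqrt\kappa+1/\sqrt\chi\ge2$ and $\sqrt\chi+1/\sqrt\kappa\ge2$, and we also determine it in the remaining cases. One explicit recursion attains all these rates. For quadratic costs, and for general costs with $\kappa\ge4$, no other predetermined ordering of the same operations gives a better rate. For positive semidefinite consensus matrices and methods with prescribed coefficients, the quadratic bound for $M=1$ already holds in dimension one. There, Newton-Raphson consensus with Chebyshev weights has a rate independent of $\kappa$.

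***Index Terms*—** distributed optimization, consensus algorithms, rate of convergence, lower bounds, passivity, Newton-Raphson methods

## I. Introduction

A network that minimizes a sum of local costs is slowed down by two effects: the curvatures of the costs vary, and the agents can average only gradually. The optimal rate is known for each effect alone. This paper determines how the two combine.

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] examined this interaction for scalar quadratic costs. They showed that Newton-Raphson consensus is limited only by the speed of averaging. They also bounded the rate of a gradient-based variant by a small-gain argument, and suggested using the resulting tunings for general costs. Their analysis leaves three questions. What is the best rate of any gradient-based scheme? When are quadratic costs a safe model for general ones? Is the loss caused by unequal curvatures a defect of one particular scheme?

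Later work on these questions falls into three groups.

The first group determines complexity up to constant factors. Scaman et al. [2] proved that order $\sqrt{\kappa\chi}\,\ln(1/\epsilon)$ communication rounds are necessary, and matched this bound using dual gradients. The same order is reached with ordinary gradients in [3], [4]. The unknown constants multiply the exponent of the error, so these results do not identify the optimal rate.

The second group computes rates with tools from robust control and semidefinite programming [5], [6], [7]. The SVL algorithm [6] optimizes a certificate over a template for time-varying graphs, and its rate is at best that of gradient descent. Nevanlinna-Pick interpolation is used for synthesis in [8], [9]. Exact worst-case rates of two gradient tracking methods are computed in [10]. To our knowledge, none of these works determines the best rate over the class of methods considered here.

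The third group concerns a single agent. The optimal rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for quadratic costs [11]. For general costs it is the larger number $1-1/\sqrt\kappa$, attained by the triple momentum method [12] and proved optimal by Drori and Taylor [13]. For one agent, therefore, quadratic costs are never the worst case.

We answer the three questions when: a) the consensus matrix is fixed and symmetric; b) communication is synchronous and exact; c) the network is accessed only through products with that matrix, and all agents use the same coefficients in their linear combinations. This class contains the gradient scheme of [1], EXTRA, gradient tracking, and the methods of [3], [6]. It is narrower than the class in [2], which allows agent-specific processing.

Theorem 8 gives the optimal rates. In particular, suppose $\kappa,\chi\ge4$. Then one gradient and one consensus step per iteration achieve the rate
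$$\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}$$
on all smooth strongly convex costs. No method in the class does better per consensus step, even on quadratic costs and with unlimited gradient evaluations. For quadratic costs this rate follows from Chebyshev iteration on the dual problem if local problems are solved exactly. We show that neither exact local solutions nor quadratic costs are needed. Theorem 9 treats scalar costs.

We borrow the Chebyshev inner loop from [2], and the off-by-one inequality of Zames-Falb type from [5]. Lemma 7 adapts the hard function of [13]. Theorem 9 uses the polynomial method of [14].

## II. Problem formulation and notation

Each of $N$ agents holds a cost $\psi_i:\mathbb R^d\to\mathbb R$ that is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, with $\kappa>1$. After scaling, curvatures in $[1-\delta,1+\delta]$ as in [1] correspond to $\kappa=(1+\delta)/(1-\delta)$.

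For a stacked vector $x=(x_1,\dots,x_N)$ let $\Psi(x):=\sum_i\psi_i(x_i)$. Let $x^*$ consist of $N$ copies of the minimizer of $\sum_i\psi_i$, and set
$$g^*:=\nabla\Psi(x^*),\qquad R^2:=\|x^*\|^2+\|g^*\|^2 .$$
The blocks of $g^*$ sum to zero.

The consensus matrix $P$ is symmetric and stochastic, and acts on stacked vectors as $P\otimes I$. Its eigenvalue $1$ is simple. The other eigenvalues lie in a known interval $[\sigma_-,\sigma]$, where $0<\sigma<1$ and $-\sigma\le\sigma_-\le0$. The choice $\sigma_-=-\sigma$ bounds the essential spectral radius, as in [1]. The choice $\sigma_-=0$ describes positive semidefinite matrices. We put
$$\chi:=\frac{1-\sigma_-}{1-\sigma},\qquad q:=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \beta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

A *method* selects its vectors from a subspace $S\subset\mathbb R^{Nd}$, initially $\{0\}$, which grows in two ways:

- a *gradient step* replaces $S$ by $S+\operatorname{span}\nabla\Psi(S)$;
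- a *consensus step* replaces $S$ by $S+PS$.

The order of the steps is fixed in advance. The selection from $S$ is arbitrary, and may be adaptive or random. An *iteration* is one gradient step followed by $M\ge1$ consensus steps, and $x(n)$ is the output after $n$ iterations.

The *optimal rate* for a class of costs is the infimum of those $\rho$ for which some method guarantees
$$\|x(n)-x^*\|\le C\rho^nR$$
for all $n$, $N$, $d$ and all admissible costs and matrices. Here and below, $C$ and $c$ are positive constants that depend only on $\kappa,\sigma_-,\sigma,M$.

We use the shorthands
$$Q:=q^M,\qquad \chi_M:=\Big(\frac{1+Q}{1-Q}\Big)^2,\qquad r(t):=\frac{q^t+\beta}{1+\beta q^t}.$$
Thus $\chi_1=\chi$ and $r(M)=(\sqrt{\kappa\chi_M}-1)/(\sqrt{\kappa\chi_M}+1)$. The rate for general costs will be
$$\rho_M:=\begin{cases}1-1/\sqrt\kappa&\text{if }\sqrt{\chi_M}+1/\sqrt\kappa<2\quad\text{(case I)},\\ \hat\rho&\text{if }\sqrt\kappa+1/\sqrt{\chi_M}<2\quad\text{(case III)},\\ r(M)&\text{otherwise (case II)},\end{cases}\tag{1}$$
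where $\hat\rho$ is the root in $(Q,1)$ of
$$\kappa=1+\rho(2-\rho)\left[\frac{\rho(1-Q)^2}{Q(1-\rho)^2}-1\right].\tag{2}$$
Cases I and III are disjoint, because $t+1/t\ge2$ for $t>0$. The right side of (2) increases on $[Q,1)$. It equals $1$ at $\rho=Q$, and $(2-1/\sqrt{\chi_M})^2$ at $\rho=1-1/\sqrt{\chi_M}$. Hence in case III the root is unique and
$$Q<\hat\rho<1-1/\sqrt{\chi_M}.\tag{3}$$

Finally, $T_j$ is the Chebyshev polynomial of degree $j$, and $U\ominus V$ is the orthogonal complement of $V$ in $U$.

## III. An optimal gradient consensus algorithm

Define
$$Y:=\frac{2P-(\sigma+\sigma_-)I}{\sigma-\sigma_-},\qquad t_M:=\frac{Q+Q^{-1}}2,\qquad W:=\frac{t_MI-T_M(Y)}{t_M+1}.$$
A product with $W$ costs $M$ consensus steps, each transmitting one vector. On consensus vectors $Y$ acts as $(q+q^{-1})/2$, so $W$ vanishes there. The other eigenvalues of $W$ lie in $[1/\chi_M,1]$.

**Algorithm 1** Filtered Gradient Consensus

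*(parameters)* $\rho\in(0,1)$, $\theta\in[0,1]$, $\bar\chi\ge\chi_M$, $h_1,h_2\in(-1,1)$, and
$$\eta:=\frac{1-\rho}{1+\rho},\qquad\gamma:=\frac{2(1-\bar\chi\eta^2)}{1-\eta^2}.$$

*(initialization)* $x(0)=o_1(0)=o_2(0)=0$, and all signals vanish for $k<0$.

*(iteration)* For $k=0,1,\dots$:

1. $s(k)=\nabla\Psi(x(k))-x(k)$ and $p(k)=\kappa x(k)-\nabla\Psi(x(k))$
2. $u(k)=s(k)-h_2s(k-1)$
3. $v(k)=(1+\rho^2)v(k-1)-\rho^2v(k-2)+W\big[u(k)-(1+\rho)^2v(k-1)\big]$
4. $o_1(k+1)=\rho\big[o_1(k)+u(k)-\gamma v(k)-\gamma\rho v(k-1)\big]$
5. $o_2(k+1)=-\rho\big[o_2(k)+u(k)\big]$
6. $(\kappa-1)x(k+1)=h_1p(k)+h_2s(k)-2\theta o_1(k+1)-2(1-\theta)o_2(k+1)$

The parameters are required to satisfy $\bar\chi\eta^2<1$ and
$$\frac{1-h_1}{1-h_2}=(1-\theta)\eta+\theta\bar\chi\eta,\qquad \kappa\,\frac{1-h_1}{1-h_2}=(1-\theta)\eta+\frac\theta\eta .\tag{4}$$
They must also satisfy one of the following:
$$h_1,h_2\in[0,\rho^2]\ \text{ and }\ h_1h_2=0;\tag{5a}$$
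$$\text{the costs are quadratic},\quad h_1=-h_2,\quad |h_1|<\rho.\tag{5b}$$

### A. Transformation into a feedback system

Put $o:=\theta o_1+(1-\theta)o_2$ and $y(k):=p(k)-h_1p(k-1)$. Since $p+s=(\kappa-1)x$, line 6 and the initialization give
$$y(k)=-u(k)-2o(k)\qquad\text{for all }k\in\mathbb Z.\tag{6}$$
The map from $u$ to $o$ is linear and time invariant. Up to the factor $\rho^j$, its impulse response is a positive definite sequence.

**Lemma 1** We have $o(k)=\sum_{j\ge1}\rho^jK_j(W)u(k-j)$, where for each eigenvalue $\lambda$ of $W$ there is a probability measure $\mu_\lambda$ with $K_j(\lambda)=\int\cos(j\varphi)\,d\mu_\lambda(\varphi)$. Moreover
$$1+2\sum_{j\ge1}\rho^jK_j(\lambda)=\begin{cases}(1-\theta)\eta+\theta/\eta,&\lambda=0,\\(1-\theta)\eta+\theta\bar\chi\eta,&\lambda\ne0.\end{cases}\tag{7}$$

*Proof.* Work in the eigenspace of $\lambda$, and let $\zeta$ be $\rho$ times the unit delay. Line 3 reads $(1-2z\zeta+\zeta^2)v=\lambda u$, where
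$$z:=\frac{1+\rho^2-(1+\rho)^2\lambda}{2\rho}=\frac{1+\eta^2-2\lambda}{1-\eta^2}.$$
Using $\sum_{j\ge0}T_j(z)\zeta^j=(1-z\zeta)/(1-2z\zeta+\zeta^2)$, the transfer function from $u$ to $o_1$ is
$$\frac{\zeta}{1-\zeta}\left[1-\frac{\gamma\lambda(1+\zeta)}{1-2z\zeta+\zeta^2}\right]=\sum_{j\ge1}\big[1-\alpha+\alpha T_j(z)\big]\zeta^j,\tag{8}$$
with
$$\alpha:=\frac{\gamma\lambda}{1-z}=\frac{\lambda(1-\bar\chi\eta^2)}{\lambda-\eta^2}.$$
If $\lambda=0$ then $\alpha=0$. Otherwise $\eta^2<1/\bar\chi\le\lambda\le1$, so $z\in[-1,1)$ and $\alpha\in(0,1]$. The transfer function from $u$ to $o_2$ is $\sum_{j\ge1}(-\zeta)^j$. Therefore
$$K_j(\lambda)=(1-\theta)(-1)^j+\theta(1-\alpha)+\theta\alpha T_j(z),$$
which is a convex combination of cosines as claimed.

For (7), evaluate the two transfer functions at $\zeta=\rho$. For $o_2$ we get $1-2\rho/(1+\rho)=\eta$. For $o_1$ we get $1/\eta$ when $\lambda=0$. When $\lambda\neq0$, the identity $1-2z\rho+\rho^2=(1+\rho)^2\lambda$ gives $1/\eta-2\gamma\rho/(1-\rho^2)=\bar\chi\eta$. ∎

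Define the equilibrium values
$$s^*:=g^*-x^*,\quad p^*:=\kappa x^*-g^*,\quad u^*:=(1-h_2)s^*,\quad y^*:=(1-h_1)p^*,\quad o^*:=\sum_{j\ge1}\rho^jK_j(W)u^*.$$
We have $x^*\in\ker W$ and $g^*\perp\ker W$. So (4) and (7) give
$$u^*+2o^*=(1-h_1)(g^*-\kappa x^*)=-y^*.$$
Let a tilde denote deviation from equilibrium, also at negative times; for instance $\tilde u(k)=-u^*$ for $k<0$. Subtracting the equilibrium from (6), we obtain for all $k\in\mathbb Z$
$$\tilde y(k)=-\tilde u(k)-2\tilde o(k),\qquad \tilde o(k)=\sum_{j\ge1}\rho^jK_j(W)\tilde u(k-j).\tag{9}$$

### B. Stability analysis

The signals $s$ and $p$ are the gradients of $\Psi-\frac12\|\cdot\|^2$ and $\frac\kappa2\|\cdot\|^2-\Psi$. Both functions are convex with $(\kappa-1)$-Lipschitz gradient. Hence
$$\|\tilde s(k)\|,\ \|\tilde p(k)\|\le(\kappa-1)\|\tilde x(k)\|\qquad(k\ge0).\tag{10}$$

**Lemma 2** Under (5a) or (5b) there are numbers $E_k\ge0$, with $E_0\le(\kappa-1)^2R^2$, such that
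$$\langle\tilde u(k),\tilde y(k)\rangle\ge E_k-\rho^2E_{k-1}\qquad(k\ge1).$$

*Proof.* Assume (5a) with $h_2=0$. Let $\phi:=\Psi-\frac12\|\cdot\|^2$ and
$$E_k:=(\kappa-1)\big[\phi(x(k))-\phi(x^*)-\langle s^*,\tilde x(k)\rangle\big]-\tfrac12\|\tilde s(k)\|^2 .$$
By [11, Thm. 2.1.5],
$$\phi(x)\ge\phi(x')+\langle\nabla\phi(x'),x-x'\rangle+\frac{\|\nabla\phi(x)-\nabla\phi(x')\|^2}{2(\kappa-1)}.$$
Substituting $(\kappa-1)\tilde x=\tilde p+\tilde s$ turns this into $E_i-E_j\ge\langle\tilde s(j),\tilde p(i)-\tilde p(j)\rangle$. Either index may stand for the point $x^*$, where $E$, $\tilde s$ and $\tilde p$ vanish. It follows that
$$0\le E_k\le\langle\tilde s(k),\tilde p(k)\rangle,\qquad \langle\tilde s(k),\tilde p(k)-\tilde p(k-1)\rangle\ge E_k-E_{k-1}.$$
Combining these with weights $1-h_1$ and $h_1$ gives $\langle\tilde u(k),\tilde y(k)\rangle\ge E_k-h_1E_{k-1}$, and $h_1\le\rho^2$. If instead $h_1=0$, apply the same argument to $\frac\kappa2\|\cdot\|^2-\Psi$, which exchanges $s$ and $p$.

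Under (5b), put $E_k:=\langle\tilde s(k),\tilde p(k)\rangle$. The matrix $(\nabla^2\Psi-I)(\kappa I-\nabla^2\Psi)$ is symmetric and positive semidefinite. So $E_k\ge0$, the cross terms cancel, and $\langle\tilde u(k),\tilde y(k)\rangle=E_k-h_1^2E_{k-1}$.

In all cases the bound on $E_0$ follows from (10). ∎

For $n\ge0$ consider the energy
$$\mathcal E_n:=-\sum_{k\le n}\rho^{-2k}\langle\tilde u(k),\tilde y(k)\rangle .$$
The terms with $k\le0$ form a geometric series bounded by $CR^2$. By Lemma 2, the terms with $1\le k\le n$ contribute at most $E_0$. Thus $\mathcal E_n\le CR^2$ for every $n$.

Now use an orthonormal eigenbasis of $W$. In a coordinate with eigenvalue $\lambda$, put $U(\varphi):=\sum_{k\le n}\rho^{-k}\tilde u(k)e^{-ik\varphi}$. This series converges absolutely. By (9) and Lemma 1, the coordinate contributes $\int|U|^2d\mu_\lambda$ to $\mathcal E_n$. The same coordinate of $\rho^{-(n+1)}\tilde o(n+1)$ equals $\int\operatorname{Re}\big(e^{i(n+1)\varphi}U\big)d\mu_\lambda$. The Cauchy-Schwarz inequality gives
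$$\|\tilde o(n+1)\|\le\rho^{n+1}\sqrt{\mathcal E_n}\le C\rho^{n+1}R .$$

By (9), $(\kappa-1)\tilde x(n+1)=h_1\tilde p(n)+h_2\tilde s(n)-2\tilde o(n+1)$. Let $h:=\max(|h_1|,|h_2|)$, so that $h<\rho$. The first two terms together have norm at most $h(\kappa-1)\|\tilde x(n)\|$. Under (5a) this is (10). Under (5b) it follows from $\|(\kappa+1)I-2\nabla^2\Psi\|\le\kappa-1$. Hence
$$\|\tilde x(n+1)\|\le h\|\tilde x(n)\|+C\rho^{n+1}R,$$
and summing the recursion yields $\|\tilde x(n)\|\le C\rho^nR$.

### C. Convergence rate analysis

It remains to choose admissible parameters.

| costs | $\bar\chi$ | $\rho$ | $\theta$ | $h_1$ | $h_2$ |
|---|---|---|---|---|---|
| quadratic | $\chi_M$ | $r(M)$ | $1$ | $\frac{\sqrt\kappa-\sqrt{\chi_M}}{\sqrt\kappa+\sqrt{\chi_M}}$ | $-h_1$ |
| general, case I | $(2-1/\sqrt\kappa)^2$ | $1-1/\sqrt\kappa$ | $1$ | $\rho^2$ | $0$ |
| general, case II | $\chi_M$ | $r(M)$ | $1$ | $\max\{0,1-\sqrt{\chi_M/\kappa}\}$ | $\max\{0,1-\sqrt{\kappa/\chi_M}\}$ |
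| general, case III | $\chi_M$ | $\hat\rho$ | $\frac{(1-\rho)^{-2}-1}{\chi_M-1}$ | $0$ | $\rho^2$ |

In the first three rows $\eta=1/\sqrt{\kappa\bar\chi}$, so $\bar\chi\eta^2<1$. Conditions (4) then reduce to $(1-h_1)/(1-h_2)=\sqrt{\bar\chi/\kappa}$, which holds in each of these rows.

In the first row, $|h_1|<\rho$ because $\eta<\sqrt{\chi_M/\kappa}<1/\eta$. In the third row $1-\rho^2=4\sqrt{\kappa\chi_M}/(\sqrt{\kappa\chi_M}+1)^2$. The requirements $h_1\le\rho^2$ and $h_2\le\rho^2$ are therefore exactly the two inequalities that define case II.

In the last row, (3) gives $\theta\in(0,1)$ and $\chi_M\eta^2<1$. The first equation of (4) holds by the choice of $\theta$. The difference of the two equations is
$$\theta\big[(1+\rho)^2-\chi_M(1-\rho)^2\big]=\kappa-1,$$
which is (2) because $\chi_M-1=4Q/(1-Q)^2$. Dividing the two equations and using $\theta<1$ gives $\kappa<1/(\chi_M\eta^2)$, that is, $\hat\rho>r(M)$.

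We have proved the following.

**Theorem 3** With the tabulated parameters, Algorithm 1 satisfies $\|x(n)-x^*\|\le C\,r(M)^nR$ for quadratic costs and $\|x(n)-x^*\|\le C\rho_M^nR$ for general costs.

## IV. Lower bounds

We first reduce the construction of a hard network to that of a hard linearly constrained problem. We then build a chain of subspaces that a method can climb only slowly.

### A. Transformation of a constrained problem into a network

Let $f$ be $1$-strongly convex with $\kappa$-Lipschitz gradient on a Euclidean space $\mathcal H$. Let $W_0$ be symmetric with eigenvalues in $\{0\}\cup[1/\chi,1]$. Let $x^*$ minimize $f$ on $\ker W_0$, and define $g^*:=\nabla f(x^*)$ and $R$ as before. In this *reduced problem*, a gradient step adds $\operatorname{span}\nabla f(S)$ to $S$ and a consensus step adds $W_0S$.

**Lemma 4** For each reduced problem there is an admissible network problem with the same value of $\operatorname{dist}(x^*,S)/R$ after any sequence of steps. Its costs are quadratic if $f$ is.

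*Proof.* Choose orthonormal coordinates in which $P_0:=I-(1-\sigma_-)W_0$ is diagonal. Its entries $\lambda_j$ lie in $\{1\}\cup[\sigma_-,\sigma]$. Let $\mathcal I:=\{j:\lambda_j\ne1\}$, and take one agent for each $\epsilon\in\{\pm1\}^{\mathcal I}$. Let $D_\epsilon$ multiply coordinate $j\in\mathcal I$ by $\epsilon_j$ and fix the other coordinates. Define
$$\psi_\epsilon(x):=f(D_\epsilon x),\qquad P_{\epsilon\epsilon'}:=\prod_{j\in\mathcal I}\frac{1+\lambda_j\epsilon_j\epsilon_j'}2 .$$
This matrix is symmetric and stochastic. Its eigenvalues are the products of the $\lambda_j$ over subsets of $\mathcal I$. Every nonempty product lies in $[\sigma_-,\sigma]$, because $-\sigma\le\sigma_-\le0$.

The map $\iota x:=(D_\epsilon x)_\epsilon$ is $\sqrt N$ times an isometry. It satisfies $\nabla\Psi(\iota x)=\iota\nabla f(x)$ and $P\iota x=\iota P_0x$. So the reachable subspaces of the network problem are the images under $\iota$ of those of the reduced problem. Finally, $\iota x^*$ is a consensus vector, and the blocks of $\iota g^*$ sum to zero because $g^*\perp\ker W_0$. Hence $\iota x^*$ is the solution of the network problem. ∎

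### B. A slowly revealed chain of subspaces

Let $e_0,\dots,e_m$ be a basis of $\mathbb R^{m+1}$ with $\langle e_i,e_j\rangle=q^{|i-j|}$. This Gram matrix is Toeplitz with symbol $(1-q^2)/|1-qe^{i\varphi}|^2$, so its eigenvalues lie in $[1/\sqrt\chi,\sqrt\chi]$. Consequently
$$W_1:=\chi^{-1/2}\Big(\sum_ie_ie_i^T\Big)^{-1}$$
has eigenvalues in $[1/\chi,1]$. Also $\langle W_1e_i,e_j\rangle=0$ for $i\ne j$. Define the increasing subspaces
$$A_t:=\operatorname{span}(e_0,\dots,e_t),\qquad B_t:=\operatorname{span}(e_t,\dots,e_m)^\perp .$$
Then $W_1A_t\subset B_{t+1}$. Moreover $B_t\subset A_t$, because $A_t^\perp$ is spanned by the vectors $e_{i+1}-qe_i$ with $i\ge t$.

Fix $\tau>0$ and let $\mathcal H:=\mathbb R^{m+1}\times\mathbb R^{m+1}$. Define
$$W_0(e',e''):=(\tau e,-e),\quad\text{where } e=\frac{W_1(\tau e'-e'')}{1+\tau^2},\qquad\qquad V(t):=A_t\times B_t .$$
The operator $W_0$ is symmetric. Its nonzero eigenvalues are those of $W_1$, and its kernel is $\{(e,\tau e)\}$.

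**Lemma 5** Let $t+i\le m$. Starting from $S\subset V(t)$, $i$ consensus steps stay inside
$$V(t)+\{(\tau e,-e):e\in B_{t+i}\}\ \subset\ V(t+i).$$

*Proof.* If $(e',e'')$ belongs to the displayed space, then $\tau e'-e''\in A_{t+i}$. The matrix $W_1$ maps this vector into $B_{t+i+1}$. The claim follows by induction on $i$. ∎

Choose integers $0=t_0<\dots<t_l=m$, and put $Q_j:=q^{t_{j+1}-t_j}$ and $\mathcal B_j:=V(t_{j+1})\ominus V(t_j)$. Then $\mathcal H$ is the orthogonal sum of $V(0)$, the blocks $\mathcal B_j$, and the line $V(m)^\perp$ spanned by $(0,e_m)$. The unit vectors
$$a_j:=\frac{e_{t_{j+1}}-Q_je_{t_j}}{\sqrt{1-Q_j^2}},\qquad b_j:=\frac{e_{t_j}-Q_je_{t_{j+1}}}{\sqrt{1-Q_j^2}}$$
satisfy $(a_j,0),(0,b_j)\in\mathcal B_j$. The families $\{e_0,a_0,\dots,a_{l-1}\}$ and $\{b_0,\dots,b_{l-1},e_m\}$ are two orthonormal bases of $\operatorname{span}(e_{t_0},\dots,e_{t_l})$.

Given numbers $\xi_0,\dots,\xi_l$, let $X$ be the vector of this span with $\langle X,e_{t_j}\rangle=\xi_j$. Its coordinates along $a_j$ and $b_j$ are
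$$X_j^a=\frac{\xi_{j+1}-Q_j\xi_j}{\sqrt{1-Q_j^2}},\qquad X_j^b=\frac{\xi_j-Q_j\xi_{j+1}}{\sqrt{1-Q_j^2}} .$$
For a number $\omega>0$ we prescribe
$$x^*:=(X/\tau,X)\in\ker W_0,\qquad g^*:=\omega(-\tau X,X)\perp\ker W_0.\tag{11}$$
Any admissible $f$ with $\nabla f(x^*)=g^*$ has $x^*$ as its constrained minimizer, and
$$\operatorname{dist}(x^*,V(m))=|\xi_l|.\tag{12}$$

### C. Quadratic costs

Consider any ordering with $n\ge1$ gradient steps. Let $M_j\ge0$ be the number of consensus steps between the $j$-th gradient step and the next one, or the output if $j=n$. Consensus steps before the first gradient step have no effect. Let $m:=\sum_jM_j$, and let the $t_j$ be the distinct partial sums of the $M_j$, including $0$. Choose
$$\tau=1,\qquad\omega=\sqrt\kappa,\qquad\xi_0=1,\qquad\xi_{j+1}=\frac{Q_j+\beta}{1+\beta Q_j}\,\xi_j .$$
This choice gives $X_j^a=\beta X_j^b$. The components $x_j,g_j$ of $x^*,g^*$ in $\mathcal B_j$ therefore satisfy
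$$\langle g_j-x_j,\kappa x_j-g_j\rangle=\sqrt\kappa\big[(\sqrt\kappa-1)^2(X_j^b)^2-(\sqrt\kappa+1)^2(X_j^a)^2\big]=0 .$$
Let $\Pi_j$ be the orthogonal projector onto the line spanned by $g_j-x_j$. The last identity says that $\big(I+(\kappa-1)\Pi_j\big)x_j=g_j$.

Let $H$ act as $I+(\kappa-1)\Pi_j$ on $\mathcal B_j$, as $1$ on $V(0)$, and as $\sqrt\kappa$ on $V(m)^\perp$. Define
$$f(x):=\tfrac12\langle x-x^*,H(x-x^*)\rangle+\langle g^*,x\rangle .$$
Then $I\preceq H\preceq\kappa I$ and $\nabla f(x^*)=g^*$. Also $\nabla f(0)=g^*-Hx^*\in V(0)$, so $\nabla f$ maps each $V(t_j)$ into itself. By Lemma 5, the output lies in $V(m)$.

Since $(X_j^b)^2-(X_j^a)^2=\xi_j^2-\xi_{j+1}^2$, we have
$$\|X\|^2=1+\sum_j(X_j^a)^2=1+\frac{\beta^2}{1-\beta^2}(1-\xi_l^2)\le\frac1{1-\beta^2}.$$
Also $R^2=2(1+\kappa)\|X\|^2$. Together with (12) and Lemma 4, this proves the first assertion of the next theorem.

**Theorem 6** For every ordering of the steps there is a network problem with quadratic costs on which every output $x$ satisfies
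$$\|x-x^*\|\ge\sqrt{\frac{1-\beta^2}{2(1+\kappa)}}\;R\;\prod_{j=1}^nr(M_j).$$
With $m=\sum_jM_j$, the product is at least $r(m/n)^n$, and it is also at least $r(1)^m$.

The last assertions hold because $-\ln r(t)$ vanishes at $t=0$ and is concave on $[0,\infty)$. Indeed, its derivative
$$\frac{(1-\beta^2)\ln(1/q)}{1+\beta^2+\beta(q^t+q^{-t})}$$
is positive and decreasing there.

### D. General costs

Cases I and III need costs that are not quadratic. Both use the following construction.

**Lemma 7** Let $V_0\subset\dots\subset V_{n+1}\subset\mathcal H$ be subspaces, and let $w_t\in V_{t+1}\ominus V_t$ be unit vectors, $0\le t\le n$. Let $\rho\in(0,1)$, $\alpha\in\mathbb R$ and $p,s\in\mathcal H$. Assume that:

- the projection of $p$ onto $V_{t+1}\ominus V_t$ is $\alpha\rho^tw_t$;
- $\langle s,w_t\rangle=-(1-\rho)^2\alpha\rho^t$;
- the projections of $p$ and $s$ onto $V_{n+1}^\perp$ have nonnegative inner product.

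Then there is a convex function $\phi$ with $1$-Lipschitz gradient such that $\nabla\phi(p+s)=s$ and $\nabla\phi(V_t)\subset V_t+\mathbb Rw_t$ for $0\le t\le n$.

*Proof.* Let $\Pi_t$ be the projector onto $V_t$. Put $s_t:=\Pi_ts-(1-\rho)\alpha\rho^tw_t$ for $t\le n$, and $s_{n+1}:=s$. Let $\mathcal C_t:=\operatorname{conv}(s_0,\dots,s_t)$ and
$$\phi(x):=\max_{v\in\mathcal C_{n+1}}\big\{\langle v,x-p\rangle-\tfrac12\|v\|^2\big\}.$$
This function is convex, and $\nabla\phi(x)$ is the projection of $x-p$ onto $\mathcal C_{n+1}$. So $\nabla\phi$ is $1$-Lipschitz and $\nabla\phi(p+s)=s$.

Put $d_t:=\alpha^2\rho^{2t+1}(1-\rho)^2$. The assumptions give $\langle p,s_{t+1}-s_t\rangle=d_t$ for $t<n$, and
$$\langle p,s_{n+1}-s_n\rangle\ge\alpha^2\rho^{2n+1}(1-\rho)\ge d_n.$$
Hence $\langle p,s_j-s_t\rangle\ge d_t$ whenever $j>t$.

Fix $x\in V_t$, and let $v$ be the projection of $x-p$ onto $\mathcal C_t$. Then $v-\Pi_tv=-\lambda(1-\rho)\alpha\rho^tw_t$ for some $\lambda\in[0,1]$. For $j>t$, the vector $s_j-s_t$ is orthogonal to $V_t$ and has component $\alpha\rho^{t+1}(1-\rho)$ along $w_t$. Therefore
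$$\langle x-p-v,\,s_j-s_t\rangle\le-d_t+\lambda d_t\le0 .$$
Adding $\langle x-p-v,s_t-v\rangle\le0$ gives $\langle x-p-v,s_j-v\rangle\le0$. So $v$ is also the projection onto $\mathcal C_{n+1}$, and $\nabla\phi(x)=v\in V_t+\mathbb Rw_t$. ∎

*Case I.* This is the bound of [13]; we derive it for completeness. Let $W_0=0$, let $w_0,\dots,w_n$ be an orthonormal basis of $\mathcal H$, and let $V_t:=\operatorname{span}(w_0,\dots,w_{t-1})$. Apply Lemma 7 with
$$\rho=1-1/\sqrt\kappa,\qquad p=\sum_t\rho^tw_t,\qquad s=-p/\kappa.$$
The function $f:=\frac12\|\cdot\|^2+(\kappa-1)\phi$ has minimizer $p+s$. After $n$ gradient steps and any number of consensus steps, $S\subset V_n$. The error is thus at least $\sqrt{1-\rho^2}\,\rho^nR$.

*Case III.* Let $\rho=\hat\rho$. Use the chain of Section IV-B with $l=n+1$ and
$$t_j=jM,\qquad\xi_j=\rho^j,\qquad\tau=Q^{-1/2},\qquad\omega=\frac{1-Q}{1-\rho}>1 .$$
With $\nu:=\rho\omega^2/Q$, equation (2) reads
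$$\kappa-1=\rho(2-\rho)(\nu-1).\tag{13}$$
For $0\le j\le n$ let
$$w_j:=\frac{(a_j,-\sqrt Q\,b_j)}{\sqrt{1+Q}},\qquad V_j:=V(t_{j+1})\ominus\mathbb Rw_j,$$
and let $V_{n+1}:=V(m)$. We check the assumptions of Lemma 7 for
$$p:=\frac{g^*-x^*}{\kappa-1},\qquad s:=\frac{\kappa x^*-g^*}{\kappa-1}.$$

By (11), the components of $x^*$ and $g^*$ in $\mathcal B_j$ lie in the plane of $(a_j,0)$ and $(0,b_j)$. Up to the common factor $\rho^j/\sqrt{1-Q^2}$, their coordinates are
$$\big(\sqrt Q(\rho-Q),\ 1-Q\rho\big)\qquad\text{and}\qquad\omega\big(-(\rho-Q)/\sqrt Q,\ 1-Q\rho\big).$$
Both vectors have inner product $1-Q^2$ with $(\sqrt Q,1)$. So the component of $p$ in $\mathcal B_j$ is a multiple of $w_j$, proportional to $\rho^j$. This is the first assumption.

Their inner products with $(1,-\sqrt Q)$ are $-\sqrt Q(1-\rho)(1+Q)$ and $\nu$ times that number. By (13),
$$\frac{\langle s,w_j\rangle}{\langle p,w_j\rangle}=\frac{\kappa-\nu}{\nu-1}=-(1-\rho)^2,$$
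which is the second assumption.

On $V(m)^\perp$ we have $g^*=\omega x^*$, so the third assumption amounts to $1\le\omega\le\kappa$. Now $\nu-1\ge\rho\omega/Q-1=(\omega-1)/Q$. Then (13) gives $\kappa-1\ge\rho(\omega-1)/Q\ge\omega-1$, as required.

Take $\phi$ from Lemma 7 and set $f:=\frac\kappa2\|\cdot\|^2-(\kappa-1)\phi$. This function is admissible and $\nabla f(x^*)=g^*$. A gradient step from $V_j$ stays inside $V(t_{j+1})$.

We claim that $M$ consensus steps from $V(t_j)$ stay inside $V_j$. First, $w_j\perp V(t_j)$. Second, for $e\in B_{t_{j+1}}$, the inner product of $(\tau e,-e)$ with $w_j$ is proportional to
$$\langle e,a_j+Qb_j\rangle=\sqrt{1-Q^2}\,\langle e,e_{t_{j+1}}\rangle=0 .$$
The claim now follows from Lemma 5.

Starting from $\{0\}\subset V_0$, after $n$ iterations we therefore have $S\subset V_n\subset V(m)$. By (12) the error is at least $\rho^{n+1}$. Finally $R\le C$, because
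$$\|X\|^2\le1+\frac{(\rho-Q)^2}{(1-Q^2)(1-\rho^2)}.$$
Lemma 4 transfers the bounds of cases I and III to networks.

### E. The optimal rates

In case II, Theorem 6 supplies the lower bound for general costs. Also, $\rho_M>r(M)$ in case I by a direct comparison, and in case III by Section III-C. Combining all of this with Theorem 3 gives the main result.

**Theorem 8** For the methods of Section II with $M$ consensus steps per iteration, the optimal rate is $r(M)$ for quadratic costs and $\rho_M$, defined in (1), for general costs. Algorithm 1 attains both. The two rates are equal if and only if
$$\sqrt\kappa+1/\sqrt{\chi_M}\ge2\qquad\text{and}\qquad\sqrt{\chi_M}+1/\sqrt\kappa\ge2 .$$
Moreover, consider any predetermined ordering of $n$ gradient steps and at most $Mn$ consensus steps. Its worst-case error is at least $c\,r(M)^nR$ for quadratic costs. In cases I and II, and hence whenever $\kappa\ge4$, its worst-case error is at least $c\rho_M^nR$ for general costs.

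In the notation of [1], $M=1$ and $\sigma,\delta\ge3/5$ imply case II. In that range quadratic costs predict the optimal rate for general costs exactly. For $\sigma=\delta=0.6$, the example plotted in [1], this rate is $0.6$.

Theorem 8 also shows how gradients trade against communication. For general costs, the single-agent rate $1-1/\sqrt\kappa$ is attainable on the network if and only if
$$q^M\le\frac{\sqrt\kappa-1}{3\sqrt\kappa-1}.$$
For large $\kappa$ and $\chi$, the smallest such $M$ is about $\frac{\ln3}{2}\sqrt\chi$. In the same limit, the least number of consensus steps for relative accuracy $\epsilon\to0$ is about $\frac12\sqrt{\kappa\chi}\ln(1/\epsilon)$, attained with $M=1$. Optimality in gradient evaluations thus costs a factor $\ln3\approx1.10$ in communication.

## V. Scalar costs and Newton-Raphson consensus

The problems of Section IV have high dimension. We now return to the costs $\psi_i(x)=\frac12a_i(x-b_i)^2$ of [1], with $d=1$ and $a_i\in[1,\kappa]$. Call a method *prescribed* if the coefficients of its linear combinations are fixed in advance, independently of $N$, of $P$ and of the costs. They may depend on $\kappa$, on the spectral interval and on time. Algorithm 1 is prescribed.

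**Theorem 9** Let $\sigma_-=0$. For every prescribed method with $m$ consensus steps and any number of gradient steps, there is a problem with scalar quadratic costs on which
$$\|x-x^*\|\ge c\,r(1)^mR.$$
In contrast, Newton-Raphson consensus with Chebyshev weights and clipped denominators satisfies $\|x-x^*\|\le Cq^mR$ on all such problems.

*Proof.* For $t\in(0,1)$ let $\ell:=t+(1-t)/\chi$ and $\pi:=(1-t)/(\chi\ell)$. When $\pi$ is rational, give a fraction $\pi$ of the agents the cost $\frac12(x-1)^2$, and give the others $\frac\kappa2x^2$. Let
$$P:=(1-\ell)I+\frac\ell N\mathbb 1\mathbb 1^T,$$
which is admissible since $\ell\in[1/\chi,1]$. On vectors that are constant on each group, $P$ acts by
$$(x_1,x_2)\mapsto\Big(x_1+t(x_2-x_1),\ x_2+\tfrac{1-t}{\chi}(x_1-x_2)\Big).$$
Gradient steps do not involve $t$. So the output $x_1(t)$ of the first group is a polynomial of degree at most $m$.

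The minimizer is $(1-t)/D(t)$, where $D(t):=1+(\kappa\chi-1)t$. The polynomial
$$G(t):=(1-t)\big[D(t)x_1(t)-(1-t)\big]$$
has degree at most $m+2$, and its modulus exceeds $1$ at the root of $D$. By the extremal property of Chebyshev polynomials,
$$\max_{[0,1]}|G|>\frac1{T_{m+2}\big(\frac{\kappa\chi+1}{\kappa\chi-1}\big)}\ge r(1)^{m+2}.$$
By continuity, $|G(t)|>r(1)^{m+2}$ at some $t\in(0,1)$ for which $\pi$ is rational. Since $D\le\kappa\chi$ and $\sqrt\pi\ge(1-t)/\sqrt\chi$, the error at this $t$ is at least $\sqrt N\,r(1)^{m+2}/(\kappa\chi^{3/2})$. Also $R^2\le N(1+\kappa^2)$, which proves the lower bound.

For the upper bound, let $F:=T_m(Y)/t_m$, with $t_m:=(q^m+q^{-m})/2$. Then $\|F-\frac1N\mathbb 1\mathbb 1^T\|\le2q^m$. The agents compute $F(a\odot b)$ and $Fa$, where $\odot$ is the componentwise product. They project each entry of $Fa$ onto $[1,\kappa]$ and divide componentwise.

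The scalar minimizer $\bar x$ is the ratio of the averages of $a\odot b$ and $a$. The projected denominators are at least $1$, and projection does not increase their distance from the average of $a$. Hence the error is at most $2q^m(\|a\odot b\|+|\bar x|\,\|a\|)$. Since $a\odot b=\bar xa-g^*$, this is at most $Cq^mR$. ∎

In this setting, the loss from unequal curvatures observed in [1] is shared by every prescribed method. The best such method needs $\ln q/\ln r(1)$ times the number of consensus steps that the Newton-Raphson bound requires. This factor tends to $\sqrt\kappa$ as $\chi\to\infty$.

## VI. Conclusions and Future Works

We have determined the optimal rates of gradient consensus methods on static symmetric networks, for quadratic and for general smooth strongly convex costs. Quadratic costs are the worst case exactly in case II. Outside that range they give too optimistic a prediction, and (1) gives the correct rate.

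The lower bounds are worst-case statements. The hard problems depend on the number of steps, and those of Section IV use weighted complete graphs with exponentially many agents. They do not apply to protocols that bypass $P$, such as routing along a spanning tree, and a particular network may allow a better rate.

Two questions remain within the model. The first is whether uneven orderings of the steps improve the rate in case III. The second is whether Theorem 9 remains exact when $P$ may have negative eigenvalues.
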